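# Minimax diffusion estimation for rapidly switching jump diffusions with infinite-variation jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng (2026) estimates the diffusion parameter $\gamma\in\mathbb R^p$ of a regime-switching jump diffusion at rate $\sqrt n$, with the generator and the Lévy measures as nuisance quantities. We determine how far this rate extends when the chain makes about $\tau_n$ transitions per sampling interval. We assume a Lipschitz dissipative drift, distinct regime variances, locally stable jumps of common index $1<\beta<2$, and a mesh with $nh_n\to\infty$ and $nh_n^{2-\delta}\le1$ for some $\delta>0$. Near a generic parameter, if the regimes may share a Lévy measure, the minimax error is of order $\min\{1,(1+\tau_n)^K/\sqrt n\}$. Here $K$ is the least nonnegative integer with $K^2+K+1\ge p$. Regime-specific jumps can improve this rate, even though they are unknown. For generic jump scales, polynomially growing $\tau_n$ and $\delta>\beta/2$, we find the minimax rate up to an arbitrarily small power of $n$. It has a closed form when $p\le8$ or there are at least $(p-1)^2$ regimes.

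## 1. Introduction

Switching diffusions are used when an external finite-state process, such as an animal's behavior, sets the local dynamics of a measured signal. Cheng (2026) considers models of the form

$$
dX_t=b(X_t,Z_t)\,dt+a_{Z_t}(\gamma)\,dW_t+\sum_{i=1}^m\int_{\mathbb R}z\,\mathbf 1_{\{Z_{t-}=i\}}\,\widetilde N_i(dt,dz),\tag{1.1}
$$

where

- $Z$ is a Markov chain on $\{1,\dots,m\}$, with $m\ge2$;
- $W$ is a Wiener process and $\widetilde N_i$ is a compensated Poisson measure whose Lévy density behaves like $c_i|z|^{-1-\beta}$ near zero;
- $X_0$, $Z$ and the driving noises are independent.

Both $X$ and $Z$ are recorded at the times $t_j=jh_n$, $0\le j\le n$. For a fixed generator, $1<\beta<8/5$ and a slowly growing horizon $T_n=nh_n$, that paper proves a $\sqrt n$ central limit theorem for $\gamma\in\mathbb R^p$. The limit covariance involves the generator only through its stationary law, and does not involve the Lévy measures.

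We ask how far these nuisance quantities remain free of cost. We give $Z$ the generator $\lambda_nQ$, with $Q$ unknown and $\lambda_n\ge1$. This leaves the stationary law unchanged. The answer depends on two numbers,

$$
\tau=\lambda_nh_n,\qquad \varepsilon=h_n^{1-\beta/2}.
$$

Up to constants, $\tau$ is the number of switches per interval and $\varepsilon$ is the probability that an interval contains a jump larger than $\sqrt{h_n}$.

Our results are local minimax bounds near generic parameters. They assume a Lipschitz dissipative drift, distinct regime variances, $1<\beta<2$, and $nh_n^{2-\delta}\le1$ for some $\delta>0$. Put

$$
K=\min\{k\ge0:\ k^2+k+1\ge p\}.
$$

If the regimes may share a Lévy measure, the minimax error is of exact order $\min\{1,(1+\tau)^K/\sqrt n\}$ (Theorem 3.3). For $p\ge2$, the rate $\sqrt n$ therefore survives if and only if $\tau$ stays bounded.

Generic jump scales $c_i$ lead to a different answer. List the numbers

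$$
\tau^{k+j}\,\varepsilon^{-(j-1/2)_+},\qquad k,j\ge0,\tag{1.2}
$$

with multiplicity $\max\{1,2k\}$, and let $x_n^*$ be the $p$-th smallest. Suppose that $\tau$ grows polynomially and $\delta>\beta/2$; the latter covers every horizon allowed by Cheng (2026). Then the error $x_n^*/\sqrt n$ is attainable up to an arbitrarily small power of $n$. When it is below one, it cannot be improved if $p\le8$ or $m\ge(p-1)^2$. In the remaining cases a finite rank test identifies the rate (Theorem 3.4).

**Table 1.** The factor multiplying $n^{-1/2}$, for polynomially growing $\tau$.

| $p$ | Equal jump scales allowed | Generic jump scales |
|---|---|---|
| 1 | $1$ | $1$ |
| 2, 3 | $\tau$ | $\tau$ |
| 4 | $\tau^2$ | $\min\{\tau^2,\ \tau/\sqrt\varepsilon\}$ |
| 5, 6, 7 | $\tau^2$ | $\tau^2$ |
| 8 | $\tau^3$ | $\min\{\tau^3,\ \max(\tau^2,\tau/\sqrt\varepsilon)\}$ |

Thus the small jumps, which are a source of bias under slow switching, can be what makes consistent estimation possible under fast switching (Remark 3.5).

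The closest statistical works are Cheng (2026) and, without jumps, Cheng and Masuda (2024). Both keep the generator fixed. Without switching, Jacod and Todorov (2014), Mies (2020) and Boniece, Figueroa-López and Han (2024) estimate volatility at rate $\sqrt n$ under stable-like jumps. Jacod and Reiß (2014) show that unstructured jumps can lower that rate. Rapid switching is a classical subject in probability; see Yin and Zhang (2013) for expansions and Huang, Mandjes and Spreij (2016) for large deviations. These works do not give estimation rates for $\gamma$ when $\tau\to\infty$.

Our method uses the joint transform of an increment and its two endpoint labels. This transform is a matrix exponential. For large $\tau$ it reveals only one eigenvalue and its two eigenvectors. Their Taylor coefficients can be estimated with accuracy (1.2) divided by $\sqrt n$. The main task is to count the equations for $\gamma$ that remain after $Q$ and $c$ have been eliminated.

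Several tools are borrowed. Cosine statistics and bias removal across geometric scales follow Jacod and Todorov (2014) and Boniece et al. (2024). Matching coefficients for a lower bound is familiar from mixture models (Heinrich and Kahn, 2018; Wu and Yang, 2020). The two-sided elimination of $Q$ resembles the Loewner construction in systems theory (Mayo and Antoulas, 2007).

Section 2 states the assumptions, Section 3 gives the estimators and results, and Section 4 contains the proofs. Appendix A proves four preliminary lemmas.

## 2. Notation and assumptions

### 2.1. Notation

We write $h=h_n$, $Z_j=Z_{t_j}$ and $Y_j=(X_{t_j}-X_{t_{j-1}})/\sqrt h$. The diagonal matrix with diagonal $w$ is $[w]$. The stationary law $\pi$ is a row vector, and $\mathbf 1$ is the column of ones. The row vector $U$ lists the fractions of $[0,h]$ spent in each regime, and $\mathbb E_i$ is expectation given $Z_0=i$. The symbols $\lesssim$, $O$ and $O_p$ are uniform over the parameter class, for large $n$.

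A sequence $\rho_n$ is an *upper rate* if some estimator satisfies $|\widehat\gamma_n-\gamma|=O_p(\rho_n)$. It is a *lower rate* if, for some $C>0$,

$$
\liminf_n\ \inf_{\widehat\gamma_n}\ \sup\ \mathbb P(|\widehat\gamma_n-\gamma|\ge\rho_n/C)>0,
$$

with the supremum taken over the class.

### 2.2. Assumptions

Fix $L\ge1$ and $1<\beta_-<\beta_+<2$.

**Assumption 2.1 (Coefficients).** The off-diagonal entries of $Q$ are positive. The vector $v(\gamma)=(a_i(\gamma)^2)_{i\le m}$ has positive, pairwise distinct entries. It is $C^1$ on an open subset of $\mathbb R^p$, with derivative of rank $p$. The drift satisfies

$$
|b(0,i)|\le L,\qquad |b(x,i)-b(y,i)|\le L|x-y|,\qquad xb(x,i)\le L-x^2/L.
$$

The law of $(X_0,Z_0)$ is fixed and $\mathbb EX_0^2<\infty$.

**Assumption 2.2 (Lévy measures).** For a common $\beta\in[\beta_-,\beta_+]$,

$$
\nu_i(dz)=c_i\,(1+\ell_i^{\operatorname{sgn}z}z)\,|z|^{-1-\beta}\mathbf 1_{\{|z|\le1\}}\,dz+\bar\nu_i(dz).
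$$

Here $1/L\le c_i\le L$, $|\ell_i^\pm|\le L$, and the signed measure $\bar\nu_i$ satisfies $\int(1+z^2)\,d|\bar\nu_i|\le L$.

**Assumption 2.3 (Sampling).** We have $T_n\to\infty$ and $nh^{2-\delta}\le1$ for some $\delta\in(0,1)$.

For suitable constants, Assumption 2.2 contains the jump specification of Cheng (2026). The horizon condition of that paper includes $T_nh^{\omega(2-\beta)}\to0$ for some $\omega<1/2$. It therefore implies Assumption 2.3 with $\delta>\beta/2$. Dissipativity gives moment bounds that are uniform in $\lambda_n$.

The lower bounds use only the *benchmark models*

$$
b(x,i)=-x,\qquad \nu_i(dz)=c_i\,|z|^{-1-\beta}e^{-|z|}\,dz.
$$

We take $L$ large enough to include them for $c=\mathbf 1$ and for $c$ near the point under study.

### 2.3. Spectral coefficients and regular points

For small $w\in\mathbb C^m$, let $\Lambda(w)$ be the eigenvalue of $Q+[w]$ near zero. Normalize its right and left eigenvectors by $\pi r(w)=1$ and $l(w)\mathbf 1=1$. For $\theta=(Q,\gamma,c)$, substitute $w=z_1v+z_2c$ and expand over $\alpha\in\mathbb N_0^2$:

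$$
\Lambda=\sum_\alpha\Lambda_\alpha z^\alpha,\qquad r=\sum_\alpha r_\alpha z^\alpha,\qquad l=\sum_\alpha l_\alpha z^\alpha .
$$

Thus $r_0=\mathbf 1$, $l_0=\pi$, $\Lambda_{(1,0)}=\pi v$ and $\Lambda_{(0,1)}=\pi c$.

Given row lengths $\mu_0>\dots>\mu_J\ge1$, put

$$
\mathcal I=\{(k,j):0\le j\le J,\ 0\le k<\mu_j\},\qquad
\varrho=\sum_{(k,j)\in\mathcal I}\max\{1,2k\}=\sum_{j=0}^J(\mu_j^2-\mu_j+1).
$$

Let $\mathcal I^+$ consist of $\mathcal I$, the points $(\mu_j,j)$ for $j\le J$, and optionally $(0,J+1)$. We call

$$
\mathcal J(\theta)=\big((r_\alpha,l_\alpha)_{\alpha\in\mathcal I},\ (\Lambda_\alpha)_{\alpha\in\mathcal I^+}\big)
$$

a *jet*. Only the finitely many jets with $\mu_0\le K+1$ enter the next definition.

A point $\theta^0$ is *regular* if $r_{(0,0)},\dots,r_{(m-1,0)}$ form a basis there and, for each jet, the differentials of $\mathcal J$ and of $(\mathcal J,\gamma)$ have constant rank nearby. Regular points form an open dense set, by Lemma A.4 and lower semicontinuity of rank. This is the meaning of "generic" above.

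A jet *determines* $\gamma$ at a regular point if the two ranks agree. In that case the constant rank theorem gives

$$
|\gamma-\gamma'|\lesssim|\mathcal J(\theta)-\mathcal J(\theta')|\qquad\text{near }\theta^0.\tag{2.1}
$$

Otherwise the level set of $\mathcal J$ contains a $C^1$ curve through $\theta^0$ along which $\gamma$ has nonzero velocity.

For $\tau>1$, assign the *cost*

$$
\chi_\alpha=\tau^{|\alpha|}\varepsilon^{-(\alpha_2-1/2)_+}
$$

to $r_\alpha$ and $l_\alpha$, and the cost $\chi_\alpha/\tau$ to $\Lambda_\alpha$. For $x\ge1$, the coefficients of cost at most $x$ form a jet. This follows from $\chi_{(k+1,j)}=\tau\chi_{(k,j)}\le\chi_{(k,j+1)}$.

## 3. Estimation and main results

### 3.1. The empirical characteristic matrix

For $s\ge0$, define

$$
\widehat M(s)_{ik}=\frac{\sum_{j\le n}\mathbf 1_{\{Z_{j-1}=i,\,Z_j=k\}}\cos(\sqrt{2s}\,Y_j)}{1\vee\sum_{j\le n}\mathbf 1_{\{Z_{j-1}=i\}}}.
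$$

Put $k_\beta=2^{\beta/2}\int(1-\cos z)|z|^{-1-\beta}dz$ and $\tilde\ell_i=k_{\beta-1}c_i(\ell_i^+-\ell_i^-)/2$. By Lemma A.2, $\widehat M(s)$ estimates

$$
M(s)=\exp(\tau Q-[\varphi(s)]),\qquad
\varphi(s)=sv+\varepsilon s^{\beta/2}k_\beta c+\varepsilon\sqrt h\,s^{(\beta-1)/2}\tilde\ell .\tag{3.1}
$$

The first estimator, $\widehat\gamma_n$, minimizes $\max_s|\widehat M(s)-M(s)|$ over the admissible values of $(Q,\gamma,\beta,c,\ell^\pm)$. The maximum is over $s\in\{0,1,2,4,\dots,2^D\}$, for a large fixed $D$. All minimizers below are measurable choices, up to an error $1/n$.

### 3.2. Using the jump terms

Let $\beta$ range over a short interval around $\beta_0$. Put $\varepsilon_0=h^{1-\beta_0/2}$, and let $J_0$ be the largest integer with $(J_0-1)(2-\beta_0)\le1$. Let $M_\alpha(\theta)$ be the coefficient of $z^\alpha$ in $\exp(\tau Q+[z_1v+z_2c])$.

Take $\sigma=n^{-\eta'}$ with $\eta'>0$ small, take $N$ and $D$ large, and put $\kappa(\beta)=h^{1-\beta/2}\sigma^{\beta/2}k_\beta$. The second estimator has three stages.

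1. Fit $\sum_{k\le N,\,j\le J_0}\widehat B_{(k,j)}\,y^{k+j\widehat\beta/2}$ to $\widehat M(\sigma y)$ in the maximum norm over $y\in\{1,2,4,\dots,2^D\}$.
2. Set $\widehat M_{(k,j)}=\widehat B_{(k,j)}(-\sigma)^{-k}(-\kappa(\widehat\beta))^{-j}$.
3. Let $\widetilde\theta_n$, with component $\widetilde\gamma_n$, minimize

$$
\max_{|\alpha|\le K+1,\ \alpha_2\le J_0}\ \varepsilon_0^{(\alpha_2-1/2)_+}\,|\widehat M_\alpha-M_\alpha(\theta)|.\tag{3.2}
$$

### 3.3. Minimax rates

**Proposition 3.1 (Counting equations).** Under Assumption 2.1, at a regular point:

(i) a jet with $\varrho\ge p$ determines $\gamma$;

(ii) a jet with $\varrho<p$ does not determine $\gamma$, provided that $J=0$, or $p\le8$, or $m\ge(p-1)^2$.

**Proposition 3.2 (Two-point bound).** Fix $\beta$ and $K'\ge1$. Consider two benchmark models whose parameters $(Q,v,c)$ lie at distance $\Delta$ in a small fixed ball. Let $1<x\le\tau^{K'}$. Suppose the models share $\pi c$ and every coefficient of cost less than $x$. If $\tau$ exceeds a fixed constant, the total variation distance between the laws of the two samples is

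$$
O(\sqrt n\,\Delta/x+\sqrt n\,h).
$$

**Theorem 3.3 (Unrestricted jump scales).** Suppose Assumptions 2.1–2.3 hold and $(Q^0,\gamma^0,c^0)$ is regular. Let $(Q,\gamma)$ range over a sufficiently small ball around $(Q^0,\gamma^0)$. Let the drift and the Lévy measures range over their full classes. For every sequence $\lambda_n\ge1$,

$$
\min\{1,\ (1+\tau)^K/\sqrt n\}
$$

is a lower rate, and it is an upper rate attained by $\widehat\gamma_n$.

For the next result, compute costs with $\varepsilon=\varepsilon_0$. Let $x_n$ be the least $x\ge1$ such that the coefficients of cost at most $x$ determine $\gamma$ at $\theta^0$.

**Theorem 3.4 (Generic jump scales).** Fix $\beta_0\in(\beta_-,\beta_+)$, $\eta>0$ and a regular point $\theta^0$. Suppose Assumptions 2.1–2.3 hold with $\delta>\beta_0/2$, and $\tau\ge n^{u}$ for some $u>0$. Let $(\theta,\beta)$ range over a sufficiently small neighborhood of $(\theta^0,\beta_0)$. Let $b$, $\ell^\pm$ and $\bar\nu$ range over their full classes. Then:

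(i) $\rho_n=\min\{1,x_n/\sqrt n\}$ is a lower rate, and $n^\eta\rho_n$ is an upper rate attained by $\widetilde\gamma_n$;

(ii) $x_n\le x_n^*\le\tau^K$, with $x_n^*$ defined after (1.2);

(iii) $x_n=x_n^*$ if $p\le8$ or $m\ge(p-1)^2$;

(iv) $x_n=\tau^K$ whenever $\tau^{K-1}\le\varepsilon_0^{-1/2}$.

**Remark 3.5 (Jumps restore consistency).** Take four regimes with free variances, so that $p=4$, and let $\tau=n^{1/4}$. By Theorem 3.3 and its proof, no estimator is uniformly consistent when the regimes share a Lévy measure, even a known one. With unknown generic scales, Theorem 3.4 gives the error

$$
n^{\eta}\,\tau/\sqrt{n\varepsilon_0}\le n^{\eta-(\beta_0-1)/4},
$$

where we used $h\ge1/n$. This tends to zero for small $\eta$ because $\beta_0>1$.

**Remark 3.6 (Regularity is needed).** Take three regimes with free variances, so that $K=1$. Let $c=\mathbf 1$, and let $Q$ be symmetric with

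$$
q_{12}=\tfrac13-t,\qquad q_{13}=\tfrac13,\qquad q_{23}=\tfrac13+t,\qquad v=(1+t,\ 2-2t,\ 3+t)^\top .
$$

For all small $t$ we have $r_{(1,0)}=3\,l_{(1,0)}^\top=(-1,0,1)^\top$, $\Lambda_{(1,0)}=2$ and $\Lambda_{(2,0)}=2/3$. For large $\tau$, Proposition 3.2 gives the lower rate $\min\{1,\tau^2/\sqrt n\}$ near this point.

**Remark 3.7 (Scope).** The estimators use $\lambda_n$ and the neighborhood, and they are built to establish rates. We do not obtain efficiency constants or treat the drift parameter. For $p\ge9$ and $m<(p-1)^2$, we have no general closed form for $x_n$.

## 4. Proofs

### 4.1. Proof of Proposition 3.1

We first describe the directions that preserve a jet. We then eliminate the generator and the jump scales, and count the conditions that remain. The ranks are locally constant, so we may perturb $(Q,c)$ and assume the conclusions of Lemma A.4.

*Step 1: level sets are affine.* Let $\mathbb A$ be the algebra of power series in $z$ modulo the monomials outside $\mathcal I$. With $w=z_1v+z_2c$,

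$$
(Q+[w])r=\Lambda r,\quad l(Q+[w])=\Lambda l\quad\text{in }\mathbb A,\qquad \Lambda=l_0[w]r\quad\text{on }\mathcal I^+.
$$

Lowering either coordinate of a point of $\mathcal I^+$ gives a point of $\mathcal I$. Hence these equations involve only entries of the jet. With the normalizations, they determine the jet recursively in $|\alpha|$.

For a fixed jet, the equations are affine in $(Q,v,c)$. The level sets are therefore affine in these variables. A direction $(E,d,e)$ lies in the kernel of the differential exactly when

$$
Er=-[z_1d+z_2e]r,\quad lE=-l[z_1d+z_2e]\quad\text{in }\mathbb A,\qquad \pi[z_1d+z_2e]r=0\quad\text{on }\mathcal I^+.\tag{4.1}
$$

Let $\mathcal T$ be the range of $\partial_\gamma v$. The jet determines $\gamma$ if and only if (4.1) has no solution with $0\ne d\in\mathcal T$.

*Step 2: elimination of $E$.* In $\mathbb A\otimes\mathbb A$, with variables $(y,z)$, put

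$$
F_d=l(y)[d]r(z),\qquad F_e=l(y)[e]r(z).
$$

For arbitrary $F,G\in\mathbb A\otimes\mathbb A$, define $T=(T_1,T_2)$ by

$$
T_1(F,G)=(z_1-y_1)F+(z_2-y_2)G,
$$

and by letting $T_2(F,G)$ list the coefficients of $z_1F(0,z)+z_2G(0,z)$ on $\mathcal I^+\setminus\mathcal I$. Computing $l(y)Er(z)$ in two ways shows that (4.1) implies $T(F_d,F_e)=0$.

Conversely, suppose $T(F_d,F_e)=0$ and $m\ge|\mathcal I|$. The first two equations of (4.1) have the form $E\mathsf R=\mathsf X$ and $\mathsf LE=\mathsf Y$. By Lemma A.4, the columns $r_\alpha$ of $\mathsf R$ and the rows $l_\alpha$ of $\mathsf L$ are independent. The condition $T_1=0$ reads $\mathsf{LX}=\mathsf{YR}$. Hence, with pseudoinverses,

$$
E=\mathsf X\mathsf R^++\mathsf L^+\mathsf Y-\mathsf L^+\mathsf L\mathsf X\mathsf R^+
$$

solves both equations. In particular $E\mathbf 1=0$. The third equation of (4.1) follows from $T_2=0$ and from $T_1=0$ at $y=0$.

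*Step 3: the count.* We claim that

$$
\mathcal F=\{F:\ T(F,G)=0\text{ for some }G\}
$$

has codimension $\varrho$. Its codimension equals $\operatorname{rank}T-\operatorname{rank}T(0,\cdot)$. Let $\iota=1$ if $(0,J+1)\in\mathcal I^+$, and $\iota=0$ otherwise.

The cokernel of $T_1$ is $\mathbb A$. For $\alpha\in\mathcal I^+\setminus\mathcal I$, telescoping gives

$$
z^\alpha-y^\alpha=(z_1-y_1)F+(z_2-y_2)G,
$$

with $F$ and $G$ supported on $\mathcal I\times\mathcal I$. This pair lies in $\ker T_1$, and $T_2$ sends it to the unit vector indexed by $\alpha$. Thus

$$
\operatorname{rank}T=|\mathcal I|^2-|\mathcal I|+J+1+\iota .
$$

Let $\mu_k'$ be the height of column $k$ of $\mathcal I$. Multiplication by $z_2-y_2$ acts separately on the blocks with fixed factor $y_1^kz_1^{k'}$. On such a block its cokernel has dimension $\min(\mu_k',\mu_{k'}')$. These minima sum to $\sum_j\mu_j^2$.

It remains to evaluate $T_2(0,G)$ when $(z_2-y_2)G=0$. The entry at $(\mu_0,0)$ is zero. For $1\le j\le J$, let $G_{s,t}$ be the coefficient of $y_2^sz_1^{\mu_j}z_2^t$. Then $G_{s-1,t}=G_{s,t-1}$ for $s\le J$ and $t<j$, with $G_{s,-1}=0$. The entry at $(\mu_j,j)$ is therefore

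$$
G_{0,j-1}=G_{1,j-2}=\dots=G_{j,-1}=0 .
$$

The entry at $(0,J+1)$, if present, is nonzero for $G=\sum_{s+t=J}y_2^sz_2^t$. Hence

$$
\operatorname{rank}T(0,\cdot)=|\mathcal I|^2-\sum_j\mu_j^2+\iota .
$$

Subtracting the two ranks proves the claim.

*Step 4: conclusion.* Differentiating the eigenvalue equation gives the Hellmann–Feynman identity $l[v]r=(lr)\,\partial_{z_1}\Lambda$. In $\mathbb A$, the right side is a function of the jet. Thus (4.1) implies both $F_d\in\mathcal F$ and $F_d(z,z)=0$.

These conditions on $F_d$ have rank at least $\varrho$. If $\varrho\ge p$, Lemma A.4 shows that they force $d=0$ on $\mathcal T$. This proves (i).

If $\varrho<p$, choose $0\ne d\in\mathcal T$ and $G$ with $T(F_d,G)=0$. Since $|\mathcal I|\le\varrho<p\le m$, Step 2 applies. It suffices to find $e$ with $T(F_d,F_e)=0$.

- If $J=0$, then $z_2=y_2=0$ in $\mathbb A\otimes\mathbb A$, and $e=0$ works.
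- If $m\ge(p-1)^2$, then $m\ge|\mathcal I|^2$. Lemma A.4 for the identity map gives $e$ with $F_e=G$.
- If $J\ge1$ and $\varrho<p\le8$, the row lengths must be $(2,1)$. Then $\varrho=4$ and $m\ge5$. Here $T(0,G)$ depends only on the five coefficients in $G(0,z)$ and $G(y,0)$. Their vanishing implies $G(z,z)=0$ in $\mathbb A$. Lemma A.4 therefore gives $e$ such that $F_e$ matches these five coefficients.

This proves (ii). ∎

### 4.2. Proof of Proposition 3.2

We join the two models by a segment and bound the Fisher information of one observation along it.

*Step 1: reduction.* Replace the drift on each sampling interval by $-X_{t_{j-1}}$. Apply Girsanov's formula conditionally on $Z$ and the jumps. By Lemma A.2, the Kullback–Leibler divergence of the original law from the modified one is at most

$$
C\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|X_t-X_{t_{j-1}}|^2dt\lesssim nh^2 .
$$

Pinsker's inequality accounts for the term $\sqrt n\,h$.

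In the modified model the drift can be subtracted from the data. Put $\nu_h(dz)=\varepsilon|z|^{-1-\beta}e^{-\sqrt h|z|}dz$. Let $g(\cdot\,;\xi)$ be the symmetric infinitely divisible density with Gaussian variance $\xi_1$ and Lévy measure $\xi_2\nu_h$. Given the label $i$, the next normalized increment and label have density

$$
f(y,k)=\mathbb E_i[\,g(y;Uv,Uc);\ Z_1=k\,].
$$

Parametrize the segment by arc length $t\in[0,\Delta]$, and let a dot denote $\partial_t$. By Step 1 of Section 4.1, the shared coefficients are constant along it. So is $\bar\xi=(\pi v,\pi c)$. It suffices to prove

$$
I(t):=\sum_k\int\dot f^2/f\,dy\lesssim x^{-2}.\tag{4.2}
$$

Indeed, each transition then has squared Hellinger distance $O(\Delta^2/x^2)$. Iterating the affinity bound over $n$ transitions gives the proposition.

*Step 2: derivatives of $g$.* We show that, for $\xi$ in compact subsets of $(0,\infty)^2$ and every $q<\infty$,

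$$
\|\partial_\xi^\alpha g/g\|_{L^2(g)}\lesssim\varepsilon^{(\alpha_2-1/2)_+},\qquad \|\partial_\xi^\alpha g/g\|_{L^q(g)}\lesssim1 .\tag{4.3}
$$

We have $\partial_{\xi_1}g=g''/2$ and $\partial_{\xi_2}g=\mathcal Ag$, where $\mathcal A$ is the jump generator of $\nu_h$. Let $\phi$ be the Gaussian convolution factor of $g$. If $\alpha_2=0$, the ratio in (4.3) is the conditional expectation of a polynomial in the Gaussian variable, and the bounds follow.

For $\alpha_2\ge1$, put $\omega(y)=(1+|y|)^{-1-\beta}e^{-\sqrt h|y|}$. Uniformly in $h\le1$, we have $\omega*\omega\lesssim\omega$, and $\omega(y-z)\lesssim\omega(y)$ for $|z|\le2$. Split $\mathcal A$ at $|z|=1$ and use Taylor's formula on the inner part. It follows that if all derivatives of a function are $O(\omega)$, then all derivatives of its image are $O(\varepsilon\omega)$.

Let $\nu_h^>$ be the restriction of $\nu_h$ to $|z|>1$. Since $\phi*\nu_h^>\gtrsim\varepsilon\omega$,

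$$
|\mathcal A^{\alpha_2}\phi^{(2\alpha_1)}|\lesssim\varepsilon^{\alpha_2-1}\,\phi*\nu_h^>,
\qquad\text{hence}\qquad
|\partial_\xi^\alpha g|\lesssim\varepsilon^{\alpha_2-1}\,g*\nu_h^> .
$$

By the Mecke formula, $\xi_2(g*\nu_h^>)/g$ is the conditional mean, given the increment, of the number of jumps larger than one. That number is Poisson with mean $O(\varepsilon)$. Jensen's inequality proves (4.3).

*Step 3: occupation moments.* Apply Lemma A.1 with $w=\zeta/\sqrt\tau$ and use $\Lambda(w)=\pi w+O(|w|^2)$. This bounds the exponential moments of $\sqrt\tau(U-\pi)$. Hence $\mathbb E_i|U-\pi|^q\lesssim\tau^{-q/2}$ for every $q$.

Put $\xi=(Uv,Uc)$ and $\psi_\alpha=\mathbb E_i[(\xi-\bar\xi)^\alpha;Z_1=k]/\alpha!$. By Lemma A.1, $\psi_\alpha$ is a fixed polynomial in the bounded quantities

$$
\tau^{1-|\alpha'|}\Lambda_{\alpha'},\qquad\tau^{-|\alpha'|}r_{\alpha'},\qquad\tau^{-|\alpha'|}l_{\alpha'},\qquad \alpha'\le\alpha,
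$$

up to a remainder that is exponentially small in $\tau$, together with its derivative. Each underlying coefficient is either constant in $t$ or has cost at least $x$. Therefore

$$
|\dot\psi_\alpha|\lesssim x^{-1}\varepsilon^{-(\alpha_2-1/2)_+}.\tag{4.4}
$$

*Step 4: Fisher information.* The score of the regime path is bounded by a constant times $\tau$ plus the number of transitions. Its $L^q$ norms are thus $O(\tau)$. By (4.3) and conditional Jensen, the observed score $S=\dot f/f$ satisfies the same bound.

Let $\bar g=g(\cdot\,;\bar\xi)$. Taylor's formula in $L^1(dy)$ gives, for any fixed $N$,

$$
f=\sum_{|\alpha|<N}\psi_\alpha\,\partial_\xi^\alpha\bar g+R,\qquad \|R\|_1\lesssim\tau^{-N/2},\qquad\|\dot R\|_1\lesssim\tau^{1-N/2}.\tag{4.5}
$$

For the last bound, differentiate the remainder inside the expectation. One term contains the path score, and the other contains $\dot\xi=O(|U-\pi|)$.

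We have $\psi_0=\pi_k+O(\tau^{-1/2})$, and $\psi_\alpha=O(\tau^{-1/2})$ for $\alpha\ne0$. By (4.3) with $q=N$, (4.5) and Markov's inequality, the set $\{f<\pi_k\bar g/2\}$ has $\bar g$-measure $O(\tau^{-N/2})$.

Put $S_0=S\mathbf 1_{\{|S|\le\tau^2\}}$ and $I_0=\mathbb E_iS_0^2$. Then

$$
\sum_k\int S_0^2\,\bar g\,dy\lesssim I_0+\tau^{4-N/2}.
$$

The powers of $\varepsilon$ in (4.3) and (4.4) cancel. Thus (4.5) and the Cauchy–Schwarz inequality give

$$
I_0=\sum_k\int S_0\dot f\,dy\lesssim x^{-1}\big(I_0+\tau^{4-N/2}\big)^{1/2}+\tau^{3-N/2}.
$$

Since $x\le\tau^{K'}$, a large $N$ gives $I_0\lesssim x^{-2}$. Finally,

$$
I(t)-I_0\le\tau^{4-2q}\,\mathbb E_i|S|^q\lesssim\tau^{4-q},
$$

and a large $q$ proves (4.2). ∎

### 4.3. Proof of Theorem 3.3

The lower bound combines the two propositions. The upper bound follows from a deterministic stability estimate for (3.1).

*Step 1: lower bound.* It suffices to find two models at total variation distance at most $1/2$ whose values of $\gamma$ differ by a fixed multiple of the claimed rate.

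The rate $n^{-1/2}$ is always a lower rate. To see this, use the modified model of Section 4.2, vary only $\gamma$, and reveal $Z$ and the jumps. The remaining observations are Gaussian, with divergence $O(n|\gamma-\gamma'|^2)$. This covers bounded $\tau$ and $K=0$.

Otherwise, take the one-row jet with $\mu_0=K$ and without $\Lambda_{(0,1)}$. It does not depend on $c$, and $\varrho=K^2-K+1<p$. Proposition 3.1(ii) gives a curve along which this jet is constant and $\gamma$ moves.

Set $c=\mathbf 1$ along the curve. Then $r$ and $l$ do not depend on $z_2$, and $\Lambda$ depends on it only through the summand $z_2$. All coefficients of cost less than $\tau^K$ are therefore constant. Apply Proposition 3.2 with $x=\tau^K$, taking $\Delta$ to be a small multiple of $\min\{1,\tau^K/\sqrt n\}$.

*Step 2: reduction of the upper bound.* Use primes for a second admissible parameter, and put

$$
\epsilon=\max_s|M(s)-M'(s)|+h^{1-\delta/2}.
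$$

For the true and fitted parameters, Lemma A.2 and Assumption 2.3 give $\epsilon=O_p(n^{-1/2})$. It remains to prove

$$
|\gamma-\gamma'|\lesssim(1+\tau)^K\epsilon .\tag{4.6}
$$

*Step 3: large $\tau$.* Use only $s\in\{0,1,2,\dots,2^{D_1}\}$, where $D_1$ depends on $m$ alone. Put

$$
\Delta=|Q-Q'|+\max_s|\varphi(s)-\varphi'(s)|,\qquad\epsilon_1=\epsilon+\tau^{-m-1}\Delta .
$$

Let $H(s)=(\tau\Lambda,r,l)$, evaluated at $w=-\varphi(s)/\tau$. Lemma A.1 gives $|H(s)-H'(s)|\lesssim\epsilon_1$.

Expand $H$ in powers of $1/\tau$ through order $m$. By analyticity, the two remainders differ by $O(\tau^{-m-1}\Delta)$. The retained part is a polynomial of degree at most $m+1$ in

$$
\varphi(s)=s\{v+(h/s)^{1-\beta/2}k_\beta c+(h/s)^{(3-\beta)/2}\tilde\ell\}.
$$

It is thus a sum of boundedly many terms $s^k(h/s)^e$ with bounded coefficients. Terms with $e\ge1-\delta/2$ are $O(\epsilon)$. For $0<e<1-\delta/2$, the exponent $k-e$ is at distance at least $\min\{1-\beta_+/2,\delta/2\}$ from the integers.

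Lemma A.3, applied to $H-H'$, therefore isolates the terms with $e=0$. Abbreviating $(k,0)$ to $k$, we obtain

$$
|r_k-r_k'|+|l_k-l_k'|+|\Lambda_{k+1}-\Lambda_{k+1}'|\lesssim\tau^k\epsilon_1,\qquad k\le m.
$$

Note that $K\le m-1$. Proposition 3.1(i) and (2.1) give $|\gamma-\gamma'|\lesssim\tau^K\epsilon_1$.

We now remove $\Delta$. For $k\le m-1$,

$$
Qr_k=-[v]r_{k-1}+\sum_{i=1}^k\Lambda_ir_{k-i},\qquad r_{-1}=0 .
$$

These $r_k$ form a basis, so $|Q-Q'|\lesssim\tau^{m-1}\epsilon_1$. The eigenvalue equation also gives $\varphi_i=\tau(Qr)_i/r_i-\tau\Lambda$, where $i$ now indexes coordinates. Hence

$$
\Delta\le C\tau^m\epsilon_1=C\tau^m\epsilon+C\Delta/\tau .
$$

For $\tau$ above a constant $\tau_0$, this yields $\epsilon_1\lesssim\epsilon$ and proves (4.6).

*Step 4: bounded $\tau$.* Let $\tau\le\tau_0$. The variances are distinct, so we can choose a power of two $s_0$ with the following property. For $s\in\{s_0,2s_0,\dots,2^5s_0\}$ and large $n$, the Gershgorin discs of $\tau Q-[\varphi(s)]$ are disjoint. Choose $D\ge D_1$ so that the grid contains these points.

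This real matrix then has real spectrum, so it is the principal logarithm of $M(s)$. The resolvent formula shows that the logarithm is Lipschitz on bounded matrices with spectrum in a fixed compact subset of $(0,\infty)$. Therefore

$$
|\tau(q_{ii}-q_{ii}')-\varphi_i(s)+\varphi_i'(s)|\lesssim\epsilon .
$$

Lemma A.3 isolates the coefficient of $s$ and gives $|v-v'|\lesssim\epsilon$. This proves (4.6). ∎

### 4.4. Proof of Theorem 3.4

The new point is that, at low frequencies, the Gaussian sampling noise is nearly a polynomial in $s$. The fractional powers can then be estimated with error $\sqrt{\varepsilon/n}$.

*Step 1: the level $x_n$ and the lower bound.* The number $x_n^*$ is the least $x$ for which the jet of cost at most $x$ has $\varrho\ge p$. Parts (ii) and (iii) follow from Proposition 3.1. Under the condition in (iv), every such jet with $x<\tau^K$ has $J=0$ and $\varrho<p$. Thus (iv) follows as well.

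If $x_n=1$, use the lower rate $n^{-1/2}$. Otherwise, the coefficients of cost less than $x_n$ are constant along a curve on which $\gamma$ moves. If $\Lambda_{(0,1)}$ is not among them, none of them depends on $c$, and we keep $c=c^0$. In both cases $\pi c$ is constant. Proposition 3.2 with $\beta=\beta_0$ and $x=x_n$ gives the lower rate.

*Step 2: low-frequency expansion.* Choose $\eta'=\min\{1/8,\eta/(3K+3)\}$. Take $N\ge K+1$ with $\sigma^{N/2}\le1/n$, and $D=2(N+1)(J_0+1)$. Shrink the interval for $\beta$ so that

$$
\beta<2\delta,\qquad J_0(2-\beta)>1,\qquad(\varepsilon/\varepsilon_0)^{\pm(K+1)}\le n^{\eta/3}.
$$

Put $\epsilon_n=\sqrt{\varepsilon/n}$. Then $\varepsilon T_n\le1$, and

$$
\max\{h,\ \varepsilon^{J_0+1}\}\le\varepsilon\sqrt h\le\epsilon_n .
$$

Also $J_0(1-\beta_0/2)\le(3-\beta_0)/2<1$. Hence the numbers $k+j\beta_0/2$ with $j\le J_0$ are distinct. After further shrinking, exponents with different $(k,j)$ are uniformly separated, even for two different values of $\beta$.

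Expand $M(s)_{ik}=\mathbb E_i[e^{-U\varphi(s)};Z_1=k]$ at $s=\sigma y$. With $\kappa=\kappa(\beta)$,

$$
M(\sigma y)=\sum_{k\le N,\,j\le J_0}B_{(k,j)}\,y^{k+j\beta/2}+O(\epsilon_n),\qquad B_{(k,j)}=(-\sigma)^k(-\kappa)^jM_{(k,j)}(\theta).
$$

On $\{|Y_j|\le\sigma^{-1/4}\}$, the variable $\cos(\sqrt{2\sigma y}\,Y_j)$ is a polynomial in $y$ of degree $N$ with bounded coefficients, up to $O(1/n)$. By Lemma A.2, the complementary event has probability $O(\varepsilon)$. Split the martingale term of that lemma accordingly. This gives

$$
\widehat M(\sigma y)=P_n(y)+\sum_{k\le N,\,j\le J_0}B_{(k,j)}\,y^{k+j\beta/2}+O_p(\epsilon_n),\tag{4.7}
$$

where $P_n$ is a random polynomial of degree $N$ with coefficients $O_p(n^{-1/2})$.

*Step 3: extraction of coefficients.* The main part of (4.7), including $P_n$, belongs to the fitted family. It therefore differs from the fit by $O_p(\epsilon_n)$ on the grid.

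The row sums of $M_{(0,1)}$ are $\mathbb E_i[Uc]\ge1/L$, so $|B_{(0,1)}|\asymp\kappa$. Apply Lemma A.3 to the difference, keeping only the true term with exponent $\beta/2$. We obtain

$$
\kappa\,|\widehat\beta-\beta|=O_p(\epsilon_n).
$$

For $j\ge1$, next keep the two terms with exponents $k+j\beta/2$ and $k+j\widehat\beta/2$. Since $|B_{(k,j)}|\lesssim\kappa$,

$$
|\widehat B_{(k,j)}-B_{(k,j)}|\lesssim O_p(\epsilon_n)+|B_{(k,j)}|\,|\widehat\beta-\beta|=O_p(\epsilon_n).
$$

For $j=0$, the same lemma gives the error $O_p(n^{-1/2})$.

Moreover, $\kappa(\widehat\beta)/\kappa-1=O_p(\epsilon_n\kappa^{-1}\log n)$. This tends to zero because $n\varepsilon\ge\sqrt n$ and $\eta'\le1/8$. Consequently,

$$
\widehat M_\alpha-M_\alpha(\theta)=O_p\big(\sigma^{-|\alpha|}\,\varepsilon^{-(\alpha_2-1/2)_+}\,n^{-1/2}\log n\big).
$$

The criterion (3.2) is therefore $O_p(n^{\eta-1/2})$ at the true parameter, and hence also at $\widetilde\theta_n$.

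*Step 4: inversion.* We may assume $x_n\le\sqrt n$, since the parameter set is bounded. A coefficient of cost at most $x_n$ has $|\alpha|\le K+1$. It also satisfies

$$
\varepsilon_0^{1/2-\alpha_2}\le\sqrt n\le(\varepsilon_0h)^{-1/2},
$$

so $\alpha_2\le J_0$. Its index thus appears in (3.2).

By Lemma A.1, the quantities $\tau^{1-|\alpha|}\Lambda_\alpha$, $\tau^{-|\alpha|}r_\alpha$ and $\tau^{-|\alpha|}l_\alpha$ are fixed polynomials in $(M_{\alpha'})_{\alpha'\le\alpha}$, up to errors exponentially small in $\tau\ge n^u$. Each coefficient of cost at most $x_n$ therefore differs between $\widetilde\theta_n$ and $\theta$ by $O_p(n^\eta x_n/\sqrt n)$. These coefficients determine $\gamma$, and (2.1) completes the proof. ∎

## Appendix A. Preliminary lemmas

**Lemma A.1 (Spectral expansion).** For real parameters,

$$
\mathbb E_i[e^{\tau Uw};Z_1=k]=\exp\{\tau(Q+[w])\}_{ik}.
$$

For complex $w$ near zero and complex zero-row-sum $Q$ near $Q^0$,

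$$
\exp\{\tau(Q+[w])\}=M^\circ+O(e^{-\tau/C}),\qquad M^\circ=e^{\tau\Lambda}\,\frac{r\,l}{l\,r}.
$$

All terms are holomorphic, and the bound also holds for derivatives of the remainder. Moreover,

$$
\tau\Lambda=\log\operatorname{tr}M^\circ,\qquad r=\frac{M^\circ\mathbf 1}{\pi M^\circ\mathbf 1},\qquad l=\frac{\pi M^\circ}{\pi M^\circ\mathbf 1},\qquad M^\circ|_{w=0}=\mathbf 1\pi ,
$$

where the logarithm is continued from $w=0$.

*Proof.* The first identity is the Feynman–Kac formula. Zero is a simple eigenvalue of $Q^0$, and the other eigenvalues have negative real parts. Write the exponential as a resolvent integral over two fixed contours. One surrounds zero, and the other lies in $\{\operatorname{Re}\zeta<-1/C\}$. They give $M^\circ$ and the remainder, respectively. Cauchy's estimates handle the derivatives. The inversion formulas follow from $\pi r=l\mathbf 1=1$. ∎

**Lemma A.2 (Conditional characteristic matrix).** Under Assumptions 2.1–2.3:

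(i) $\mathbb EX_t^2\lesssim1$, and $\mathbb E|X_t-X_{t'}|^2\lesssim|t-t'|$ for $|t-t'|\le1$.

(ii) The denominators in $\widehat M$ exceed $n/C$ with probability tending to one.

(iii) For bounded $s$, the conditional mean of $\mathbf 1_{\{Z_j=k\}}\cos(\sqrt{2s}\,Y_j)$, given the past at $t_{j-1}$, is $M(s)_{Z_{j-1},k}$ up to $O(h)$ in $L^1$. Hence $\widehat M(s)-M(s)$ is a normalized martingale sum plus $O_p(h)$, and is $O_p(n^{-1/2})$.

(iv) $\mathbb P(|Y_j|>n^{u})\lesssim\varepsilon$ for every fixed $u>0$.

*Proof.* Itô's formula and dissipativity give $\frac d{dt}\mathbb EX_t^2\le C-2\mathbb EX_t^2/L$. This and the Itô isometry prove (i).

The bound $|e^{tQ}-\mathbf 1\pi|\lesssim e^{-t/C}$ shows that the label frequencies have mean squared error $O(1/n+1/(n\tau))$. Since $n\tau\ge T_n\to\infty$, (ii) follows.

For (iii), replace $b(X_t,Z_t)$ by $b(X_{t_{j-1}},Z_t)$. By (i), this changes $Y_j$ by $O(h)$ in $L^1$. Given the regime path, the characteristic exponent at $\zeta=\sqrt{2s}$ is then the occupation average of

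$$
\mathrm i\zeta\sqrt h\,b(X_{t_{j-1}},i)-sv_i+h\int\big(e^{\mathrm i\zeta z/\sqrt h}-1-\mathrm i\zeta z/\sqrt h\big)\,\nu_i(dz).
$$

The symmetric stable term does not contribute to the imaginary part. The rest of $\nu_i$ has a bounded first absolute moment. The imaginary part is therefore $O(\sqrt h(1+|X_{t_{j-1}}|))$, and its cosine is $1+O(h)$ in $L^1$.

In the real part, drop $\bar\nu_i$ and extend the two power densities to $\mathbb R$. The error is $O(h)$, and scaling gives $-\varphi_i(s)$. The Feynman–Kac formula proves (iii).

For (iv), a jump larger than $\sqrt h$ occurs with probability $O(\varepsilon)$. The compensator of these jumps contributes $O(\varepsilon)$ to $Y_j$. The smaller jumps and the drift contribute terms with second moment $O(\varepsilon)$. The Gaussian tail at $n^u$ is $o(1/n)$, and $\varepsilon\ge1/n$. ∎

**Lemma A.3 (Separation of powers).** Let $P(y)=\sum_uB_uy^{e_u}$ have at most $D+1$ terms, with bounded real exponents. For a nonempty set $\mathcal U$ of terms to be kept, put $\Omega(X)=\prod_{u\notin\mathcal U}(X-2^{e_u})$. Then

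$$
\Big|\sum_{u\in\mathcal U}B_u\,\Omega(2^{e_u})\Big|\lesssim\max_{0\le i\le D}|P(2^i)|.
$$

*Proof.* Write $\Omega(X)=\sum_i\omega_iX^i$. The $\omega_i$ are bounded, and $\sum_i\omega_iP(2^i)=\sum_uB_u\Omega(2^{e_u})$. ∎

**Lemma A.4 (Generic ranks).** Fix $v$ with distinct entries, a subspace $\mathcal T\subset\mathbb R^m$, and an index set $\mathcal I$ as in Section 2.3, with any $\mu_0$. Let $\mathcal L$ be a linear map on $\mathbb A\otimes\mathbb A$ such that $\mathcal LF=0$ implies $F(z,z)=0$ in $\mathbb A$. For $(Q,c)$ outside a proper algebraic set:

(i) each of the families $(r_\alpha)_{\alpha\in\mathcal I}$ and $(l_\alpha)_{\alpha\in\mathcal I}$ has rank $\min\{m,|\mathcal I|\}$;

(ii) the map $d\mapsto\mathcal L(l(y)[d]r(z))$ has rank $\min\{\dim\mathcal T,\operatorname{rank}\mathcal L\}$ on $\mathcal T$.

*Proof.* The coefficients are rational in $(Q,c)$. They are defined at every zero-row-sum matrix for which zero is a simple eigenvalue. It suffices to give one example for each assertion, with no sign constraints on $Q$.

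*Step 1: a Vandermonde example.* Take $Q=\mathbf 1\pi-I$ with $\pi$ positive. The coordinates of the eigenvectors are

$$
r^{(i)}=(1+\Lambda-z_1v_i-z_2c_i)^{-1},\qquad l^{(i)}=\pi_i\,r^{(i)}.
$$

The substitution $\zeta=z/(1+\Lambda)$ induces an automorphism of $\mathbb A$. Expand $r^{(i)}$ and its square in $\zeta$. In both cases the rank in $\mathbb A$ of these $m$ series equals that of the matrix $(v_i^kc_i^j)_{i\le m,\,(k,j)\in\mathcal I}$.

Choose a maximal square submatrix whose indices form initial segments of the rows of $\mathcal I$. In its determinant, each monomial in $c$ that occurs has as coefficient a signed product of Vandermonde determinants in $v$. The determinant is thus nonzero for generic $c$. This proves (i).

If $m\le|\mathcal I|$, it also shows that $d\mapsto l(z)[d]r(z)$ is injective. This proves (ii) for such $m$.

*Step 2: adding a state.* We prove (ii) for $\mathcal T=\mathbb R^m$ by induction, starting at $m=|\mathcal I|$. Take a generic $m$-state system. Add a state $*$ by setting

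$$
Q^t=\begin{pmatrix}Q-t[\mathsf x]&t\,\mathsf x\\ \mathsf y&-1\end{pmatrix},\qquad \mathsf y\mathbf 1=1 .
$$

As $t\to0$, the old coordinates of the eigenvectors converge to their previous values. With $w_*=z_1v_*+z_2c_*$, the eigenvalue equations give

$$
r^{(*)}\to\frac{\mathsf y\,r}{1+\Lambda-w_*},\qquad\frac{l^{(*)}}t\to\frac{l\,\mathsf x}{1+\Lambda-w_*}.
$$

By (i), the second limit can be any element of $\mathbb A$. The first can be any element with constant term one. Their tensor products span $\mathbb A\otimes\mathbb A$.

Suppose the old columns $\mathcal L(l^{(i)}\otimes r^{(i)})$ do not span the range of $\mathcal L$. Choose $\mathsf x,\mathsf y$ so that the limit of the new column divided by $t$ lies outside their span. The rank then increases by one for small $t\ne0$. If the old columns already span the range, they still do for small $t$.

*Step 3: a general subspace.* Choose $\dim\mathcal T$ coordinates onto which $\mathcal T$ projects isomorphically. Put a generic system on those states. Let every other state jump into them and receive no transitions. Then $l$ vanishes on the other states, and the map in (ii) reduces to that of the smaller system. ∎
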